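\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{listings}

\newtheorem{thm}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{An online filter for robust mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Filtering estimates a high-dimensional mean from corrupted samples, but it reads the data many times. We give a one-pass filter with nearly linear memory, and prove that it attains the error of the batch method on stable distributions with a nearly optimal number of samples. The adversary may inspect the sample, reorder it locally, and delete and insert points anywhere.
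\end{abstract}

\maketitle

\section{Introduction}

The mean of a distribution on $\R^d$ can be estimated efficiently even when an $\eps$-fraction of the sample is corrupted \cite{DKK,LRV}. Diakonikolas, Kane, Pensia and Pittas \cite{DKPP} showed that one pass and $\tilde O(d)$ memory suffice, provided that the corrupted stream is itself i.i.d.\ and its length is quadratic in $d$. They asked for the optimal tradeoff between samples and memory. They also asked whether nearly linear memory suffices against an adaptive adversary who chooses the outliers and the order of the stream.

We settle the first question up to logarithmic factors: there is no tradeoff. For subgaussian distributions with identity covariance, for example, one pass over $\tilde O(d/\eps^2)$ samples with $\tilde O(d)$ memory gives the optimal error $O(\eps\sqrt{\log(1/\eps)})$. The same algorithm answers the second question, with the same error, for an adversary who has full control over the values and positions of the outliers and may also move each of the $n$ genuine samples by up to $\eps^2n/\mathrm{polylog}$ places. We do not treat unrestricted permutations of the genuine samples. The logarithmic factors in the sample size and the memory have large exponents, which we have not tried to reduce, but they do not enter the error.

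\section{The algorithms}

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a polynomial $M=\sum_iM^{(i)}\zeta^i$ with matrix or vector coefficients, $|M|^2=\sum_i|M^{(i)}|^2$. The symbol $\lesssim$ hides an absolute constant.

\subsection{The estimation task}

We use the standard assumption of the field \cite[Definition 2.8]{DKPP}. The law of $X\in\R^d$ is \emph{$(\eps,\delta)$-stable} with respect to $\mu$ if every measurable $\phi:\R^d\to[0,1]$ with $\E\phi(X)\ge1-\eps$ satisfies
\[
 \Bigl|\frac{\E\,\phi(X)(X-\mu)}{\E\phi(X)}\Bigr|\le\delta,\qquad
 \Bigl\|\frac{\E\,\phi(X)(X-\mu)(X-\mu)^\top}{\E\phi(X)}-\Id\Bigr\|\le\frac{\delta^2}{\eps}.
\]

\emph{The robust streaming task.} Independent samples $X_1,\dots,X_n$ are drawn from a stable law. An adversary sees all of them, and then
\begin{enumerate}
\item permutes them so that none moves by more than $m$ places,
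\item deletes at most $\eps n$ of them, and
\item inserts equally many arbitrary points at arbitrary positions.
\end{enumerate}
We call the result an \emph{$(\eps,m)$-corrupted stream}. The adversary knows the algorithm but not its random bits. The algorithm reads the stream once and must estimate $\mu$. Memory is counted in real numbers, as in the main text of \cite{DKPP}. The case $m=0$ already includes adaptive replacement of any $\eps n$ samples.

\subsection{The batch filter}

The batch filter subtracts a provisional center from the data and gives every point $x_t$ a weight $w_t=1$. It then examines $\sum_tA_t$, where
\[
 A_t=w_tx_tx_t^\top-\Id .
\]
If this sum is small, the weighted mean is accurate. Otherwise the filter lowers the weights of the points with a large score $|x_t^\top M|^2$ and repeats. When $M$ is an exponential or a high power of the sum, suitably shifted, polylogarithmically many rounds are enough \cite{DHL,DKPP}.

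The data are revisited both to form the powers and to score the points against them. In \cite{DKPP}, each visit is replaced by fresh samples from the same corrupted law. That is not possible here, since later outliers need not resemble earlier ones. We shall score each point on arrival, against products of the $A_t$ taken in the order of the stream.

Such products underlie Oja's rule \cite{Oja}. Price and Xun \cite{PX} analyzed their growth on adversarial streams with a spectral gap, and a random step size has been used to obtain regret bounds for online PCA \cite{OPCA}. We keep the step size as a formal variable $\zeta$. A filter faces an additional obstacle: its matrices $A_t$ depend on its own decisions, and hence on the random sketches from which those decisions are computed. The two stages below are arranged so that no sketch influences a quantity that it is used to estimate.

\subsection{Online filter, coarse stage}

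Let $\eta$ be the allowed failure probability and $\ell=\lceil C_0\log(nd/\eta)\rceil$, where $C_0$ is a large absolute constant. Put
\begin{gather*}
 \alpha=240\eps,\qquad k=(200\ell^3)^2,\qquad L=k^2,\qquad W=32\ell^2L^2,\\
 \gamma=W^{-2},\qquad K=\ell W^2,\qquad D=100\ell,\qquad P=\lceil\log_2d\rceil.
\end{gather*}
The stream is cut into $10\ell$ \emph{blocks}, each made of $K$ \emph{epochs} of length $N$. Here $N$ is the largest power of two with $10\ell KN\le n$, and the remaining points are ignored.

One \emph{run} of the filter reads one block. Its inputs are a center $c\in\R^d$ and a scale $b>0$, which determines
\[
 \theta=8\ell^2L\,bd/\alpha,\qquad \nu=16\ell^2L\,bN,\qquad r=\gamma/(bN).
\]
Each centered point first passes through the procedure in Figure~\ref{fig:coarse}. It consists of $P$ \emph{phases} of $L$ \emph{layers}. Each phase halves a bound $\Lambda$ on the size of the surviving outliers. The decisions of a layer depend on the earlier layers, but not on its own past decisions.

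\begin{figure}[ht]
\begin{lstlisting}
  procedure $w_t:=\mathrm{Coarse}(x_t)$
  % the sums $S_{\Lambda,j}$ are set to zero when an epoch starts

  $w_t:=\one\{|x_t|^2\le\theta\}$
  for $i$ from $P$ down to 1
     $\Lambda:=2^iL\nu$,  $Q_{0,t}:=\Id$
     for $j$ from 1 to $L$
        if $|x_t^\top Q_{j-1,t}|^2>\theta$ then $w_t:=0$
        $A_{j,t}:=w_tx_tx_t^\top-\Id$
        $Q_{j,t}:=Q_{j-1,t}+\frac{\zeta}{8k\Lambda}\bigl(S_{\Lambda,j}+\frac12A_{j,t}Q_{j-1,t}\bigr)$
        $S_{\Lambda,j}:=S_{\Lambda,j}+A_{j,t}Q_{j-1,t}$
\end{lstlisting}
\caption{The coarse stage, for one point.}\label{fig:coarse}
\end{figure}

\subsection{Online filter, fine stage}

The coarse stage alone would lose logarithmic factors in the error. The fine stage removes them (Figure~\ref{fig:fine}). It maintains a product $M$ of Cayley transforms, as a power series truncated after degree $D$. An epoch is discarded if too many of its points are rejected, or if it makes $M$ grow too much.

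\begin{figure}[ht]
\begin{lstlisting}
  procedure $\mathrm{Filter}(c,b)$

  $M:=\Id$
  for each of the $K$ epochs of the block
     $M':=M$
     for $t$ from 1 to $N$
        $x_t:=(\textrm{next point})-c$,  $w_t:=\mathrm{Coarse}(x_t)$
        if $|x_t^\top M|^2>(4b/\alpha)|M|^2$ then $w_t:=0$
        $A_t:=w_tx_tx_t^\top-\Id$
        $M':=(\Id-\zeta rA_t/2)^{-1}(\Id+\zeta rA_t/2)M' \bmod \zeta^{D+1}$
     if $\sum_t(1-w_t)\le3\alpha N$ and $|M'|^2\le e^{48\gamma}|M|^2$ then
        keep the epoch and set $M:=M'$
  if fewer than $K/2$ epochs were kept then fail
  return $c$ plus the average of the $x_t$ with $w_t=1$ in kept epochs
\end{lstlisting}
\caption{One run of the online filter.}\label{fig:fine}
\end{figure}

\subsection{Online filter, low-memory version}\label{sec:sketch}

The matrices $Q_{j,t}$, $S_{\Lambda,j}$, $M$ and $M'$ are never stored. Let $\Gamma$ be a $d\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, where $p=\lceil C_0\ell/\gamma^2\rceil$. All recursions multiply from the left, so starting them at $\Gamma$ in place of $\Id$ produces $Q_{j,t}\Gamma$, $M\Gamma$ and $M'\Gamma$. In the tests, each squared norm $|B|^2$ involving these matrices is replaced by $|B\Gamma|^2$.

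As in sketch switching \cite{BJWY}, we use independent copies of $\Gamma$. In each run,
\begin{itemize}
\item each layer of each phase of each epoch has its own copy, used only for the test of that layer;
\item each epoch has one copy used only for the test on $|x_t^\top M|^2/|M|^2$, and another used only for the test on $|M'|^2/|M|^2$. These are maintained from the start of the block.
\end{itemize}
Every copy is updated with the weights that the algorithm actually chose.

Multiplying a vector by $A_t$ takes $O(d)$ operations. The Cayley update of a truncated series $Y$ is
\[
 Y_{\rm new}^{(i)}=Y^{(i)}+\tfrac r2A_t\bigl(Y^{(i-1)}+Y_{\rm new}^{(i-1)}\bigr).
\]
The numbers of copies, layers and coefficients are $\ell^{O(1)}$. A run therefore needs $d\,\ell^{O(1)}$ memory and $d\,\ell^{O(1)}$ operations per point.

\subsection{Choosing the center and the scale}

The adversary can corrupt whole blocks, so the latest estimate is not a safe center. The complete algorithm (Figure~\ref{fig:all}) retains all earlier estimates and tries each of them at every scale. This makes $O(\ell^2)$ parallel runs. Its only inputs are $n$, $d$, $\eps$ and $\eta$.

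\begin{figure}[ht]
\begin{lstlisting}
  $\mathcal C:=\emptyset$
  for each block $i=1,\dots,10\ell$
     store a uniformly random point $y_i$ of the block
     run $\mathrm{Filter}(c,b)$ for all $c\in\mathcal C$ and all powers of two $b\in[1/n,n]$
     $\mu_i:=$ output of a successful run with least $b$ (if none, $y_i$)
     $\mathcal C:=\mathcal C\cup\{y_i,\mu_i\}$
  return the $\mu_i$ that is the center of the smallest ball
     containing more than half of $\mu_1,\dots,\mu_{10\ell}$
\end{lstlisting}
\caption{The complete algorithm.}\label{fig:all}
\end{figure}

\section{Error analysis}

\subsection{Independent outliers}

We first recall the earlier guarantee, for comparison only.

\begin{thm}[{\cite[Theorem 1.3]{DKPP}}]
Let the stream be i.i.d.\ from a law within total variation distance $\eps$ of a law with mean $\mu$, where $\eps$ is small enough. One pass and $d\,\mathrm{polylog}(d/\eps)$ memory suffice to estimate $\mu$, with probability $9/10$,
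\begin{enumerate}
\item to error $O(\sqrt\eps)$ from $\tilde O(d^2/\eps)$ samples, if the latter law has covariance at most $\Id$;
\item to error $O(\eps\sqrt{\log(1/\eps)})$ from $\tilde O(d^2/\eps^2)$ samples, if it is subgaussian with covariance $\Id$.
\end{enumerate}
\end{thm}

These errors are optimal even with unlimited memory, but the sample sizes exceed those of the batch filter by a factor of about $d$. The later streaming algorithm for Gaussians under Huber contamination \cite{DKPP2} also assumes an i.i.d.\ stream.

\subsection{Adaptive outliers}

\begin{thm}\label{thm:main}
There are absolute constants $C_0,C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $\eps\le\delta\le2\sqrt\eps$ and $0<\eta\le1/2$. Let the input be an $(\eps,m)$-corrupted stream from a law that is $(\eps,\delta)$-stable with respect to $\mu$, and suppose that
\begin{equation}\label{eq:n}
 n\ge\ell^{C}\Bigl(\frac d{\delta^2}+\frac m\delta+\frac{m\eps^2}{\delta^4}\Bigr).
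\end{equation}
Then, with probability at least $1-\eta$, the algorithm of Figure~\ref{fig:all} returns $\hat\mu$ with $|\hat\mu-\mu|\le C\delta$. It makes one pass, stores at most $d\ell^C$ numbers and performs at most $nd\ell^C$ operations. It does not need to know $\delta$ or $m$.
\end{thm}

The standard stability bounds \cite[Section 2.2]{DKPP} give the following cases. The last two rows assume identity covariance, and the last two columns omit logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
distribution & error & samples & allowed $m/n$\\
\hline
covariance at most $\Id$ & $O(\sqrt\eps)$ & $d/\eps$ & $\sqrt\eps$\\
bounded fourth moments & $O(\eps^{3/4})$ & $d/\eps^{3/2}$ & $\eps$\\
subgaussian & $O(\eps\sqrt{\log(1/\eps)})$ & $d/\eps^2$ & $\eps^2$\\
\hline
\end{tabular}
\end{center}
Error $O(\delta)$ requires $\Omega(d/\delta^2)$ samples even for an uncorrupted Gaussian, and the output occupies $d$ numbers. In these cases, therefore, sample size, memory and time are simultaneously optimal up to logarithmic factors.

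\begin{proof}
Put $\beta=\delta^2/\eps$, so that $\eps\le\delta\le\beta\le4$. Since $N>n/(20\ell K)$, condition \eqref{eq:n} with $C$ large gives
\begin{equation}\label{eq:N}
 N\ge\ell d/\delta^2,\qquad m\le\delta N,\qquad m\le\beta^2N,\qquad \eps N\ge\ell d/4\ge1.
\end{equation}
We shall use the inequalities of Markov and Bernstein \cite[Section 5.1]{BE}. If a real polynomial of degree at most $j$ has absolute value at most $B$ on an interval of length $a$, then its derivative has absolute value at most $2j^2B/a$ at the endpoints, and at most $2jB/a$ at the midpoint.

Steps 1--5 analyze a run on a fixed stream. Steps 6--9 bring in the distribution.

\step{Step 1: the sketches are accurate.}
Fix the stream. Throughout, $Q_{j,t}$, $M$ and $M'$ denote the exact polynomials defined by the weights that the algorithm chose. Each estimated quantity is $|B|^2$ for a matrix $B$ with $d$ columns, obtained by stacking coefficients. This matrix is independent of the copy $\Gamma$ used for it, for the following reasons. The center depends only on earlier blocks. Given the center, $Q_{j-1,t}$ depends only on earlier layers and phases, and $M$ only on earlier epochs. Finally, $M'$ is determined before the test that ends its epoch.

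For fixed $B\neq0$, the ratio $|B\Gamma|^2/|B|^2$ is a convex combination of independent $\chi^2_p/p$ variables. By the usual tail bound for such sums, it lies in $[e^{-\gamma},e^\gamma]$ with probability at least $1-2e^{-\ell}$. There are at most $n\ell^{O(1)}$ estimates. With probability at least $1-\eta/3$, all of them are therefore correct within the factor $e^{\gamma}\le2$. We assume this from now on.

\step{Step 2: norms on an epoch.}
Index an epoch by $[N]=\{1,\dots,N\}$. Its dyadic intervals form at most $\ell$ levels. For a sequence $f=(f_t)$ of vectors or matrices, write
\[
 f(I)=\sum_{t\in I}f_t,\qquad \bar f=f([N]),\qquad (Jf)_t=\sum_{s<t}f_s+\tfrac12f_t .
\]
With $I$ ranging over the dyadic intervals, define
\[
 \|f\|_*^2=\sum_I|f(I)|^2,\qquad
 \|q\|_V^2=\min\Bigl\{\sum_I|a_I|^2:\ q_t=\sum_{I\ni t}a_I\text{ for all }t\Bigr\}.
\]
These norms are dual under $\ip fq=\sum_t\ip{f_t}{q_t}$, because $f\mapsto(f(I))_I$ is the adjoint of the surjection $(a_I)\mapsto q$. The decomposition is of Rademacher--Menshov type; a related one is used in \cite{PX}. A constant sequence $q_t=a$ has $\|q\|_V\le|a|$. Moreover,
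\begin{equation}\label{eq:J}
 |\bar f|\le\|f\|_*,\qquad \|Jf\|_V\le2\|f\|_*,\qquad 2\ip f{Jf}=|\bar f|^2 .
\end{equation}
For the middle inequality, consider the dyadic intervals that contain $t$ and are right halves of their parents. Their left siblings partition $\{s:s<t\}$. This represents the strict partial sums with coefficients of norm at most $\|f\|_*$, and the terms $f_t/2$ go on the singletons. The other two relations are immediate.

For a sequence $F$ of symmetric matrices, let $(Fq)_t=F_tq_t$ and $F[q]=\ip q{Fq}$. Let $\tn F$ be the norm of $q\mapsto Fq$ from $\|\cdot\|_V$ to $\|\cdot\|_*$. Both squared norms add over columns and polynomial coefficients, so the same bound applies to sequences of matrix polynomials. Constant sequences show that $\|\bar F\|\le\tn F$.

If every $F_t\succeq0$, then
\begin{equation}\label{eq:psd}
 \tn F\le\ell\|\bar F\|,\qquad \|Fq\|_*^2\le\tn F\,F[q].
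\end{equation}
Indeed, $F[q]\le\ell\sum_I\ip{a_I}{F(I)a_I}\le\ell\|\bar F\|\sum_I|a_I|^2$, and the rest is the Cauchy--Schwarz inequality for the form $F$. In this case $\tn F=\sup_{\|q\|_V\le1}F[q]$, so setting some $F_t$ to zero cannot increase $\tn F$.

For general symmetric $F$,
\begin{equation}\label{eq:levels}
 \|\bar F\|\le\sigma(F),\quad \tn F\le\ell\,\sigma(F),\quad\text{where }
 \sigma(F)^2=\max_i\Bigl\|\sum_{I\text{ of level }i}F(I)^2\Bigr\| .
\end{equation}
To see the second bound, write $\ip q{Fq'}=\sum_{I,I'}\ip{a_I}{F(I\cap I')a'_{I'}}$. Fix the levels of $I$ and $I'$, and by symmetry let the first be at least as fine as the second. This pair of levels contributes at most
\[
 \Bigl(\sum_I|a_I|^2\Bigr)^{1/2}\Bigl(\sum_{I'}\sum_{I\subseteq I'}|F(I)a'_{I'}|^2\Bigr)^{1/2}
 \le\sigma(F)\Bigl(\sum_I|a_I|^2\sum_{I'}|a'_{I'}|^2\Bigr)^{1/2}.
\]
Sum over the pairs of levels and apply Cauchy--Schwarz once more.

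\step{Step 3: the coarse stage on a regular epoch.}
Fix a run $(c,b)$. Call an epoch \emph{regular} if its positions can be split into a set $G$ of \emph{clean} ones and at most $\alpha N$ \emph{dirty} ones, in such a way that $E_t=\one\{t\in G\}x_tx_t^\top-\Id$ satisfies
\begin{equation}\label{eq:reg1}
 \|\bar E\|\le bN,\qquad \tn E\le\ell bN,
\end{equation}
and
\begin{equation}\label{eq:reg2}
 \Bigl\|\sum_{t\in S}x_tx_t^\top\Bigr\|\le bN\quad\text{for all }S\subseteq G\text{ with }|S|\le2\alpha N.
\end{equation}
At any stage of the filter, split $A=O+H$ according to the current weights:
\[
 O_t=w_t\one\{t\notin G\}x_tx_t^\top,\qquad H_t=w_t\one\{t\in G\}x_tx_t^\top-\Id .
\]
As long as at most $2\alpha N$ clean points have been rejected, \eqref{eq:psd}, \eqref{eq:reg1} and \eqref{eq:reg2} give
\begin{equation}\label{eq:H}
 \|\bar H\|\le2bN,\qquad \tn H\le2\ell bN\le\nu .
\end{equation}
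We shall prove that \emph{on a regular epoch, the coarse stage rejects at most $\alpha N$ clean points and ends with $\tn O\le L\nu$.}

We begin with a counting fact. Suppose that nonnegative scores sum to at most $B$ on every set $S$ as in \eqref{eq:reg2}, and let $0<a\le\alpha N$. Then fewer than $a$ clean scores exceed $B/a$. Otherwise $\lceil a\rceil\le2\alpha N$ of them would have sum greater than $B$.

If $\|Q\|_V\le2\sqrt d$, then by \eqref{eq:psd} this fact applies to the scores $|x_t^\top Q_t|^2$ with $B=4\ell bNd$. A point rejected by such a test has true score above $\theta/2$, so the test rejects fewer than $\alpha N/(\ell L)$ clean points. There are $1+PL\le\ell L$ tests, counting the initial one, for which $Q=\Id$. The bound on the rejections, and with it \eqref{eq:H}, therefore holds as long as every sequence $Q_j$ used so far has $\|Q_j\|_V\le2\sqrt d$.

After the initial test, $\tn O\le\ell\alpha N\theta\le2^PL\nu$. It remains to consider a phase that starts with $\tn O\le\Lambda$, where $\Lambda\ge L\nu$. We show that it maintains the bound on $Q_j$ and ends with $\tn O\le\Lambda/2$. Let $A_j=O_j+H_j$ be the sequences after layer $j$, with $j=0$ denoting the start of the phase. Then
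\[
 Q_j=Q_{j-1}+\frac{\zeta}{8k\Lambda}J(A_jQ_{j-1}).
\]
For the analysis, define the matrix polynomial
\[
 Z=\Id+\frac{\zeta}{8k\Lambda}\sum_{j=1}^L\overline{A_jQ_{j-1}} .
\]
We bound its coefficients, then its values on $[-1,0]$, and finally its derivative at zero.

Suppose inductively that the bound on the $V$-norm holds up to $Q_{j-1}$. Every survivor of layer $j$ has score at most $2\theta$, so $O_j[Q_{j-1}]\le2\alpha N\theta=\nu d$. By \eqref{eq:psd}, \eqref{eq:H} and $\nu\le\Lambda/k^2$,
\[
 \frac{\|A_jQ_{j-1}\|_*}{8k\Lambda}\le\frac{\sqrt{\Lambda\nu d}+2\nu\sqrt d}{8k\Lambda}\le\frac{3\sqrt d}{8L}.
\]
Summing over the layers and using \eqref{eq:J}, we get $\|Q_j\|_V\le2\sqrt d$, which closes the induction. We also get $|Z|\le2\sqrt d$.

Next fix a unit vector $u$ and $y\in[0,1]$, and put $s=y/(8k)$. Let
\[
 q_j=Q_j(-y)u,\quad f_j=\frac{O_jq_{j-1}}\Lambda,\quad g_j=\frac{H_jq_{j-1}}\Lambda,\quad e_j=\frac{O_j[q_j]}\Lambda,
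\]
so that $q_j=q_{j-1}-sJ(f_j+g_j)$. We claim that, for $0\le j\le L$,
\begin{equation}\label{eq:energy}
 \|q_j\|_V\le1+\frac jk,\qquad e_j+s\sum_{i=1}^j|\bar f_i|^2\le1+\frac{3j}{k^2}.
\end{equation}
This is true for $j=0$. Suppose that it holds for $j-1$. Then $\|q_{j-1}\|_V\le2k$, and $O_j[q_{j-1}]/\Lambda\le e_{j-1}\le4$ because weights only decrease. Hence $\|f_j\|_*\le2$ and $\|g_j\|_*\le2/k$, which gives $\|q_j-q_{j-1}\|_V\le8s\le1/k$. Expanding the square and using \eqref{eq:J},
\[
 e_j\le e_{j-1}-2s\ip{f_j}{Jf_j}-2s\ip{f_j}{Jg_j}+\frac1{k^2}
 \le e_{j-1}-s|\bar f_j|^2+\frac3{k^2}.
\]
This proves \eqref{eq:energy}. By Cauchy--Schwarz,
\[
 |Z(-y)u|\le1+s\sum_{j=1}^L\bigl(|\bar f_j|+|\bar g_j|\bigr)\le1+\sqrt{4sL}+\frac{2sL}k\le2\sqrt k .
\]

Now truncate the real polynomial $u^\top Z(\zeta)u$ after degree $\ell$. On $[-1/2,0]$ this changes it by at most $2\sqrt d\,2^{-\ell}\le1$, so the truncation is bounded there by $3\sqrt k$. Markov's inequality bounds its linear coefficient by $12\ell^2\sqrt k$. Since $Q_{j-1}(0)=\Id$ and $\bar O_j\succeq\bar O_L$, that coefficient is
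\[
 \frac1{8k\Lambda}\sum_{j=1}^Lu^\top(\bar O_j+\bar H_j)u\ \ge\ \frac k8\Bigl(\frac{u^\top\bar O_Lu}{\Lambda}-\frac1{k^2}\Bigr).
\]
Thus $\|\bar O_L\|\le97\ell^2\Lambda/\sqrt k$. By \eqref{eq:psd} and the choice of $k$, we have $\tn{O_L}\le\Lambda/2$, as required.

\step{Step 4: every regular epoch is kept.}
Let $\Phi=|M|^2$ at the start of a regular epoch. A point rejected by the fine test has $|x_t^\top M|^2>b\Phi/\alpha$, and a survivor has $|x_t^\top M|^2\le16b\Phi/\alpha$. Since $M$ is constant during the epoch, the counting fact applies with $B=bN\Phi$. So fewer than $\alpha N$ further clean points are rejected, and there are at most $3\alpha N$ rejections in total. For the final weights, \eqref{eq:H} holds, and
\begin{equation}\label{eq:final}
 \sum_{t\notin G}w_t|x_t^\top M|^2\le16bN\Phi,\qquad r\tn A\le2rL\nu=\sqrt\gamma .
\end{equation}

Let $U_t$ be the product of the first $t$ Cayley factors of the epoch, as a formal power series, and let $U=U_N$. The midpoints $q_t=(U_{t-1}+U_t)/2$ satisfy $U_t-U_{t-1}=\zeta rA_tq_t$. Consequently
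\[
 q=\Id+\zeta rJ(Aq),\qquad U=\Id+\zeta r\,\overline{Aq}.
\]
Apply these identities to a unit vector and compare coefficients. By \eqref{eq:J} and \eqref{eq:final}, $U^{(1)}=r\bar A$ and $\|U^{(i)}\|\le2^{i-1}\gamma^{i/2}$ for $i\ge1$. In particular, $\sum_{i\ge2}\|U^{(i)}\|\le4\gamma$.

Since $\bar O\succeq0$ and $rbN=\gamma$, we have, with products truncated after degree $D$,
\begin{align*}
 |(\Id+\zeta r\bar A)M|^2
 &\le(1+\gamma)\Phi+2r\sum_{i=1}^D\ip{M^{(i)}}{(\bar O+\bar H)M^{(i-1)}}\\
 &\le(1+\gamma)\Phi+2r\sum_{t\notin G}w_t|x_t^\top M|^2+2r\|\bar H\|\Phi\\
 &\le(1+37\gamma)\Phi .
\end{align*}
The higher coefficients of $U$ add at most $4\gamma\sqrt\Phi$ to the norm. Therefore $|M'|^2\le e^{46\gamma}\Phi$. The estimated ratio is at most $e^{48\gamma}$, and the epoch is kept.

\step{Step 5: a certificate for the kept epochs.}
Irregular epochs may be kept too. We show that on any stream, every run ends with
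\begin{equation}\label{eq:cert}
 \Bigl\|\sum_{t\text{ in kept epochs}}A_t\Bigr\|\le400\,bKN .
\end{equation}
The reason is that the product is unitary for imaginary $\zeta$. The same property drives the multivariate Golden--Thompson inequality \cite{SBT}; here an elementary argument suffices.

A kept epoch multiplies $|M|^2$ by at most $e^{50\gamma}$, so at the end $|M|^2\le de^{50\ell}$. Each Cayley factor is symmetric and is inverted by $\zeta\mapsto-\zeta$. Hence $M(-\zeta)^\top M(\zeta)=\Id$ modulo $\zeta^{D+1}$. For real $y$ with $|y|\le1/2$, it follows that
\[
 \|M(\mathrm iy)\|^2\le1+2^{-D}\Bigl(\sum_{j=0}^D\|M^{(j)}\|\Bigr)^2\le1+2^{-D}(D+1)de^{50\ell}\le4 .
\]
For a real unit vector $u$, apply Bernstein's inequality to $y\mapsto\operatorname{Im}u^\top M(\mathrm iy)u$ on $[-1/2,1/2]$. It gives $|u^\top M^{(1)}u|\le4D$. The matrix $M^{(1)}$ is $r$ times the sum in \eqref{eq:cert}, and $4D/r=400\,bKN$.

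\step{Step 6: the genuine samples.}
Let $Y=X-\mu$. If $0\le\phi\le1$ and $\E\phi\le\eps$, then stability, applied to $1$ and to $1-\phi$, gives
\[
 \E\,\phi YY^\top\preceq\bigl(1+\beta-(1-\E\phi)(1-\beta)\bigr)\Id\preceq3\beta\,\Id .
\]
Put $\tau=3\beta/\eps$ and $R^2=\tau d$. For a unit vector $u$, each of the events $\{\ip uY^2>\tau\}$ and $\{|Y|>R\}$ has probability below $\eps$. Otherwise a multiple of its indicator with mean $\eps$ would contradict the last display. Hence $z=Y\one\{|Y|\le R\}$ satisfies
\[
 |\E z|\le3\delta,\quad \|\E zz^\top-\Id\|\le4\beta,\quad \E zz^\top\preceq5\,\Id,\quad \E(\ip uz^2-\tau)_+\le3\beta .
\]
Let $z_i$ be the value of $z$ for the $i$th sample. For a set $I$ of samples, put
\[
 \Psi(I)=\Bigl\|\sum_{i\in I}(z_iz_i^\top-\Id)\Bigr\|+\sup_{|u|=1}\sum_{i\in I}(\ip u{z_i}^2-\tau)_+ .
\]
Every $S\subseteq I$ satisfies
\begin{equation}\label{eq:subset}
 \Bigl\|\sum_{i\in S}z_iz_i^\top\Bigr\|\le\tau|S|+\Psi(I).
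\end{equation}

We use Talagrand's inequality combined with symmetrization \cite[Chapters 11--12]{BLM}. For $j$ i.i.d.\ samples and a separable class of functions with $|h|\le B$ and $\E h^2\le\varsigma^2$, it states that with probability at least $1-2e^{-\ell}$,
\[
 \sup_h\Bigl|\sum_i(h(z_i)-\E h)\Bigr|\lesssim\E\sup_h\Bigl|\sum_i\xi_ih(z_i)\Bigr|+\varsigma\sqrt{j\ell}+B\ell ,
\]
where the $\xi_i$ are independent random signs. By the contraction principle, composing the class with a $1$-Lipschitz function that vanishes at zero at most doubles the expectation on the right.

The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} gives
\[
 \E\Bigl\|\sum_i\xi_iz_iz_i^\top\Bigr\|\lesssim R\sqrt{j\ell}+R^2\ell,
\]
because the summands have norm at most $R^2$ and total matrix variance at most $5R^2j$. So for the classes $\ip uz^2$ and $(\ip uz^2-\tau)_+$, the deviation is $\lesssim R\sqrt{j\ell}+R^2\ell$. Also $\E|\sum_i\xi_iz_i|\le\sqrt{5dj}$. So for the classes $\ip uz$ and $|\ip uz|$, the deviation is $\lesssim\sqrt{dj\ell}+R\ell$.

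By \eqref{eq:N}, we have $R^2\ell\le3\beta^2N$, $d\ell\le\delta^2N$ and $R\ell\lesssim\delta N$. Take a union bound over intervals, and apply a Chernoff bound to the number of truncations. With probability at least $1-\eta/3$, at most $2\eps n$ samples have $|Y|>R$, and every interval $I\subseteq[n]$ satisfies
\begin{equation}\label{eq:int}
 \Psi(I)\lesssim\beta\bigl(|I|+\sqrt{N|I|}+\beta N\bigr),\qquad
 \Bigl|\sum_{i\in I}z_i\Bigr|\lesssim\delta(|I|+N),
\end{equation}
as well as $\sup_{|u|=1}\sum_{i\in I}|\ip u{z_i}|\lesssim|I|+\delta N$. We assume this event, which does not involve the adversary.

The adversary's permutation changes the contents of an interval only by samples whose original indices lie in two intervals of length at most $2m$. By the bounds just proved and \eqref{eq:N}, any set $S$ of those samples has
\[
 \Bigl\|\sum_{i\in S}z_iz_i^\top\Bigr\|\lesssim\beta^2N,\qquad \Bigl|\sum_{i\in S}z_i\Bigr|\lesssim\delta N .
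\]
Thus \eqref{eq:int} remains true, with larger constants, for intervals in the permuted order. From now on the samples are indexed in that order.

Call a stream position \emph{clean} if it holds a genuine sample with $|Y|\le R$, and \emph{dirty} otherwise. Call a sample \emph{lost} if it was deleted or has $|Y|>R$. Stamp each undeleted sample with its position in the stream. Give each deleted sample the stamp of the preceding undeleted one, or $1$ if there is none. The stamps are nondecreasing, so the samples stamped in an interval $I$ of the stream form an interval $I^\circ$.

The \emph{load} of $I$ is the number of its dirty positions plus the number of lost samples in $I^\circ$. The total load is at most $6\eps n\le120\eps\ell KN$. Therefore at least $9\ell$ blocks have load at most $120\eps KN$; call them \emph{good}. In a good block, at least $K/2$ epochs have load at most $\alpha N$; call them \emph{light}.

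\step{Step 7: light epochs are regular.}
Let $v=\mu-c$ and $\Delta=|v|$. We show that a light epoch is regular whenever
\begin{equation}\label{eq:b}
 b\ge C_1(\beta+\Delta^2),
\end{equation}
where $C_1\ge1$ is an absolute constant. A clean position holds $x_t=z_i+v$ for the corresponding sample $i$. At most $2N$ samples are stamped in the epoch. By \eqref{eq:subset} and \eqref{eq:int}, any set $S$ of at most $2\alpha N$ of them has
\begin{equation}\label{eq:small}
 \Bigl\|\sum_{i\in S}(z_i+v)(z_i+v)^\top\Bigr\|\lesssim(\beta+\Delta^2)N .
\end{equation}
This gives \eqref{eq:reg2}.

For \eqref{eq:reg1}, let the following sums range over the samples stamped $t$:
\begin{align*}
 E_t={}&\underbrace{\sum_i(z_iz_i^\top-\Id)}_{F_t}+\underbrace{\sum_i(vz_i^\top+z_iv^\top)}_{F'_t}+\sum_ivv^\top\\
 &-\sum_{i\text{ lost}}(z_i+v)(z_i+v)^\top+\sum_{i\text{ lost}}\Id-\one\{t\text{ dirty}\}\Id .
\end{align*}
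Up to sign, each of the last four sequences is positive semidefinite. Its sum over the epoch has norm $\lesssim(\beta+\Delta^2)N$, by \eqref{eq:small} and the bound on the load. So \eqref{eq:psd} handles these four. By \eqref{eq:levels}, it is enough to show that $\sigma(F)\lesssim\beta N$ and $\sigma(F')\lesssim\Delta\sqrt\beta\,N$.

Fix a dyadic level. For an interval $I$ of this level, put $j_I=|I^\circ|$ and $B_I=\sum_{i\in I^\circ}z_iz_i^\top$. Then $F(I)=B_I-j_I\Id$, $\sum_Ij_I\le2N$ and $\|\sum_IB_I\|\lesssim N$. If $j_I\ge\beta^2N$, then \eqref{eq:int} gives $\|F(I)\|^2\lesssim\beta^2Nj_I$. Otherwise it gives $\|B_I\|\lesssim\beta^2N$, so that
\[
 F(I)^2\preceq B_I^2+j_I^2\,\Id\preceq O(\beta^2N)\,(B_I+j_I\Id).
\]
Summing over both kinds of interval yields $\sigma(F)^2\lesssim\beta^2N^2$.

Similarly, $|\sum_{i\in I^\circ}z_i|^2\lesssim\beta Nj_I$. For $j_I\le\beta N$, this holds because the left side is at most $j_I\|B_I\|$ and $\|B_I\|\lesssim\beta N$. For $j_I>\beta N$, it follows from \eqref{eq:int} and $\delta\le\beta$. Hence $\sigma(F')^2\lesssim\Delta^2\beta N^2$.

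By Step 4, every run on a good block that satisfies \eqref{eq:b} is therefore successful.

\step{Step 8: successful runs are accurate.}
Consider any successful run $(c,b)$ on a good block, whether or not \eqref{eq:b} holds. We show that its output $\tilde\mu$ satisfies
\begin{equation}\label{eq:sound}
 |\tilde\mu-\mu|\lesssim\delta+\sqrt{\eps b}.
\end{equation}
Let $T\ge KN/2$ be the total length of the kept epochs, and let $\mathcal U$ be the set of samples stamped in them. Then $|\mathcal U|=T\pm O(\eps T)$. Summing \eqref{eq:int} over these epochs gives $\Psi(\mathcal U)\lesssim\beta T$ and $|\sum_{\mathcal U}z_i|\lesssim\delta T$.

Within the kept epochs, let $\mathcal G\subseteq\mathcal U$ be the samples at accepted clean positions, and let $\mathcal B$ be the accepted dirty positions. The bounds on the load and on the rejections give $|\mathcal U\setminus\mathcal G|+|\mathcal B|\lesssim\eps T$. In particular, $|\mathcal G|\ge T/2$ if $\eps_0$ is small. Apply \eqref{eq:subset} and Cauchy--Schwarz to $\mathcal U\setminus\mathcal G$. Since $\sqrt{\eps\beta}=\delta$, we obtain
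\[
 \sum_{\mathcal G}z_iz_i^\top\succeq(1-O(\beta))T\,\Id,\qquad \Bigl|\sum_{\mathcal G}z_i\Bigr|\lesssim\delta T .
\]
Substituting $x_t=z_i+v$ for the clean points in \eqref{eq:cert} now gives
\[
 \sum_{t\in\mathcal B}x_tx_t^\top+|\mathcal G|\,vv^\top\preceq O(b+\beta+\delta\Delta)\,T\,\Id .
\]
Hence $\Delta^2\lesssim b+\beta+\delta\Delta$. As $\delta^2\le\beta$, it follows that $\Delta^2\lesssim b+\beta$, and then that $\|\sum_{\mathcal B}x_tx_t^\top\|\lesssim(b+\beta)T$. By Cauchy--Schwarz,
\[
 |\tilde\mu-\mu|\le\frac2T\Bigl(\Bigl|\sum_{\mathcal G}z_i\Bigr|+\Bigl|\sum_{\mathcal B}x_t\Bigr|+|\mathcal B|\Delta\Bigr)\lesssim\delta+\sqrt{\eps(b+\beta)},
\]
which is \eqref{eq:sound}.

\step{Step 9: the complete algorithm.}
At least half of the positions in a good block are clean. With probability at least $1-2^{-\ell}\ge1-\eta/3$, one of the first $\ell$ good blocks therefore adds to $\mathcal C$ a point within distance $R$ of $\mu$.

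Consider a later good block $i$, and let $\Delta\le R$ be the distance from $\mu$ to $\mathcal C$ at its start. We have $\beta\ge1/n$ and, by \eqref{eq:n}, $2C_1(\beta+R^2)\le n$. So one of the runs uses the nearest center and a scale between $C_1(\beta+\Delta^2)$ and twice that value. This run succeeds by Step 7. The run chosen by the algorithm has no larger scale, so \eqref{eq:sound} gives
\[
 |\mu_i-\mu|\le C_2(\delta+\sqrt\eps\,\Delta)\le C_2\delta+\Delta/2,
\]
where $C_2$ is absolute and $\eps_0$ is small enough.

Points are never removed from $\mathcal C$, so the other blocks cannot increase $\Delta$. After $\ell$ further good blocks, $\Delta\le2C_2\delta+2^{-\ell}R\lesssim\delta$, because $R/\delta=\sqrt{3d}/\eps\le\sqrt{3d}\,n$. At least $7\ell$ good blocks remain, and each of them has $|\mu_i-\mu|\le C_3\delta$ for an absolute constant $C_3$.

A ball of radius $2C_3\delta$ around any of these estimates contains more than half of all the estimates. The ball selected by the algorithm is no larger. Since it also contains more than half of the estimates, it contains an accurate one. Therefore $|\hat\mu-\mu|\le3C_3\delta$.

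The failure probabilities in Steps 1, 6 and 9 sum to at most $\eta$. The bounds on memory and time follow from Section~\ref{sec:sketch}, since $O(\ell^2)$ runs are active at a time.
\end{proof}

\end{document}
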